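# Inadmissibility of the kick-one-out method in canonical discriminant analysis, and a uniformly better variable selection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kick-one-out (KOO) method keeps a variable when deleting it from the full model increases a generalized information criterion. We ask whether another method can select the true model with at least the same probability at every parameter value. For $q+1$ normal populations with a common covariance matrix, $p\ge2$ variables, $n>p+q+2$ observations and any positive penalty, we construct such a method. It is randomized and has the same order of computing cost. It is strictly better whenever the true model is neither empty nor full, so the KOO method is inadmissible. Yet if also $n>2p$, each of the $p$ tests that make up the KOO method is admissible, and so is the all-subsets minimizer of the criterion. The gain can be large. When $p/n\to c<1$ with $q$ and the true model fixed, and under conditions on the penalty, the separation and the correlations, the required signal is multiplied by $1-c$ and by the reciprocal of a variance inflation factor. When just one true variable is weak, no method that is never worse than the KOO method has a lower detection boundary.

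## 1 Introduction

Consider canonical discriminant analysis (CDA) of $q+1$ populations $N_p(\mu^{(i)},\Sigma)$, with $n_i\ge1$ observations from the $i$-th. Let $X$ be the $n\times p$ data matrix and $G$ the matrix of group indicators. The parameter $\vartheta=(\mu^{(1)},\dots,\mu^{(q+1)},\Sigma)$ ranges over all mean vectors and all positive definite $\Sigma$. We assume $n-p-q-2>0$ throughout.

Choose an $n\times q$ matrix $H$ with orthonormal columns that span the part of the column space of $G$ orthogonal to $1_n$. Let $W$ be the within-groups matrix of sums of squares and products, and put
$$Z=X'H,\qquad T=W+ZZ',\qquad E[Z]=\sqrt n\,M,\qquad \Theta=\sqrt n\,\Sigma^{-1}M .$$
The population discriminant vectors with nonzero eigenvalues span the column space of $\Theta$. Hence the true model $j_*\subseteq\omega=\{1,\dots,p\}$ is the set of nonzero rows of $\Theta$. The other variables are redundant in the sense of Rao (1948) and Fujikoshi (1982).

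For $A\subseteq\omega$, let $\Lambda(A)=|W_A|/|T_A|$, where the subscript selects the variables in $A$ and $\Lambda(\emptyset)=1$. Up to a term free of $A$, the generalized information criterion with penalty $\alpha>0$ is
$$\mathrm{GIC}(A)=n\log\Lambda(A)+q\alpha\,\#A .$$
It can be used in two ways:
$$\hat j_{\rm all}=\arg\min_{A\subseteq\omega}\mathrm{GIC}(A),\qquad \hat j=\{k\in\omega:\mathrm{GIC}(\omega\setminus k)>\mathrm{GIC}(\omega)\}. \tag{1}$$
The second is the KOO method, which goes back to Zhao *et al.* (1986). Nishii *et al.* (1988) obtained the same consistency conditions for both methods when $p$ is fixed. Oda *et al.* (2019) proved consistency of $\hat j$ in CDA when $p/n\to c<1$. See Fujikoshi and Sakurai (2018) for two groups and Bai *et al.* (2018) for regression.

These studies judge a method by its probability of selecting $j_*$. Changing $\alpha$ raises this probability at some parameter values and lowers it at others. We ask whether it can be raised with no such trade-off. Call a possibly randomized method $\tilde j$ *never worse* than $\hat j$ if
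$$P_\vartheta(\tilde j=j_*)\ge P_\vartheta(\hat j=j_*)\quad\text{for all }\vartheta. \tag{2}$$
Call $\hat j$ *inadmissible* if some such $\tilde j$ gives strict inequality for some $\vartheta$.

Earlier decision-theoretic work points toward admissibility. Kiefer and Schwartz (1965) showed that many classical multivariate tests are Bayes. Admissibility results for subset selection in regression were given by Butler (1981), Stone (1981) and Takada (1982), and for multivariate multiple decision procedures by Nishida (1993). In multiple testing, Cohen and Sackrowitz (2005) studied one-sided procedures under a loss that adds up the errors. Cohen *et al.* (2009) and Ghosh and Chakrabarti (2026) used a vector loss, for which admissibility is decided one test at a time. That approach cannot reveal the defect found here, because the individual KOO tests are admissible when $n>2p$. To our knowledge, the question posed by (2) has not been studied for the KOO method.

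The aim of this paper is to construct a method that satisfies (2) exactly in finite samples, and to determine how much it gains. The idea is to exchange the KOO decisions between pairs of data sets. We balance the exchange with the acceptance rule of Hastings (1970) and Green (1995). That the exchange helps follows from a convexity comparison of the kind used by Matthes and Truax (1967).

Section 2 gives a conditional form of the model and the asymptotic assumptions. Section 3 defines the method and states the results. Section 4 evaluates the gain in examples, and section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Put $N=T^{-1/2}Z$, and let $g_1,\dots,g_p$ be the columns of $T^{1/2}$. Let $P_A$ be the projection on $V_A=\mathrm{span}\{g_k:k\in A\}$. For $k\notin A$, let $u_{k|A}$ be the unit vector in the direction of $(I-P_A)g_k$, and put $v_k=u_{k|\omega\setminus k}$. All of these vectors and projections depend on $T$ only. Write
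$$R_A=I_q-N'P_AN,\qquad R=R_\omega,\qquad \beta=e^{q\alpha/n}-1,\qquad \|y\|_N=(yR^{-1}y'/\beta)^{1/2},$$
where $y$ is a row vector of length $q$. The following lemma is a form of the classical duality between discriminant analysis and regression.

**Lemma 2.1.** *Given $T$, the density of $N$ is proportional to $f(N)\exp\langle\Xi,N\rangle$. Here $\langle\Xi,N\rangle=\mathrm{tr}(\Xi'N)$, the columns of $\Xi=T^{1/2}\Theta$ lie in $V_{j_*}$, and*
$$f(N)=|I_q-N'N|^{(n-p-q-2)/2}\,1\{I_q-N'N\text{ is positive definite}\}.$$
*Moreover, $\Lambda(A)=|R_A|$ and $\hat j=\{k:\|v_k'N\|_N>1\}$.*

We write $\hat j(N)$ for the KOO model as a function of $N$ with $T$ held fixed.

The lemma shows where the KOO method loses information. Given $T$ and $P_AN$, everything relevant to the choice between $A$ and $A\cup k$ is contained in $u_{k|A}'N$. The KOO method looks instead at $v_k'N$, which is a shrunken copy of this statistic plus noise.

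Next we introduce the signal strengths. Put $\Delta_C=M_C'\Sigma_C^{-1}M_C$ and $\Delta=\Delta_\omega$. For $k\in C$, the difference $\Delta_C-\Delta_{C\setminus k}$ equals $\zeta\zeta'$ for a $q$-vector $\zeta=\zeta_k(C)$. Define
$$\phi_k(C)=\frac{|I+\Delta_C|}{|I+\Delta_{C\setminus k}|}-1=\zeta'(I+\Delta_{C\setminus k})^{-1}\zeta .$$
If $C\supseteq j_*$, then $\Delta_C=\Delta$ and
$$\zeta_k(C)'=\frac{\text{row $k$ of }\Sigma^{-1}M}{\sqrt{(\Sigma_C^{-1})_{kk}}},\qquad \frac{\phi_k(C)}{1+\phi_k(C)}=\zeta'(I+\Delta)^{-1}\zeta. \tag{3}$$

Only Theorem 3.2 is asymptotic. It uses the framework
$$n\to\infty,\qquad p/n\to c\in[0,1),\qquad q,\ j_*\text{ fixed}, \tag{4}$$
in which $\vartheta$ may vary with $n$, and the following assumptions. Correlations are computed from $\Sigma$.

**A1.** $\mathrm{tr}\,\Delta$ is bounded, $\beta\to0$ and $n\beta\to\infty$.

**A2.** $j_*$ is the disjoint union of fixed sets $j_1$ (strong variables) and $j_2$ (weak variables). For $k\in j_1$, $\phi_k(\omega)/\beta\to\infty$. For $k\in j_2$, there are $a_k,b_k\in(0,\infty)$ such that
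$$\frac{\phi_k(\omega)}{\beta}\to a_k^2,\qquad \frac{\phi_k(j_*)}{(1-c)\beta}\to b_k^2 .$$

**A3.** The partial correlation of two distinct weak variables tends to $0$, both given all other variables and given the other true variables.

**A4.** $2\log p/\{(n-p)\beta\}\to\kappa^2$ with $\kappa\ge0$. There is $r<1-\kappa$ such that, for all $i\notin j_*$ and $j_1\subseteq C\subseteq j_*$,
$$\sum_{k\in j_2}|\mathrm{cor}(x_i,x_k\mid x_{\omega\setminus\{i,k\}})|\le r,\qquad \sum_{k\in j_*\setminus C}|\mathrm{cor}(x_i,x_k\mid x_C)|\le r .$$

In the setting of Oda *et al.* (2019), all true variables are strong and $\kappa=0$. Assumption A3 is vacuous when there is one weak variable. By (3),
$$a_k^2=\frac{1-c}{\mathrm{VIF}_k}\,b_k^2,\qquad \mathrm{VIF}_k=\lim\frac{(\Sigma^{-1})_{kk}}{(\Sigma_{j_*}^{-1})_{kk}}\ge1. \tag{5}$$
Here $\mathrm{VIF}_k$ is the variance inflation caused by the redundant variables.

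## 3 Main Results

Fix an integer $d\ge1$ and a number $\eta\in(0,1)$, and put $\varepsilon=1/(2+\alpha)$.

A *move* is a triple $m=(A,K,l)$, where $A$ and $K$ are disjoint subsets of $\omega$, $1\le\#K\le d$, and $l=(l_k)_{k\in K}$ consists of nonnegative integers. It connects the models $A$ and $D=A\cup K$. For $k\in K$, put
$$u_k=u_{k|A\cup\{i\in K:\,i<k\}},\qquad \rho_k=u_k'v_k\in(0,1],\qquad w_k=\rho_ku_k+(I-P_D)v_k,\qquad \lambda_k=(1+\eta)^{-l_k}.$$
The $u_k$ form an orthonormal basis of $V_D\ominus V_A$. For $s\in\{-1,1\}^K$, define
$$L=I+\sum_{k\in K}(\lambda_kw_k-u_k)u_k',\qquad S_s=I-\sum_{k\in K}(1-s_k)u_ku_k',\qquad J=\prod_{k\in K}(\lambda_k\rho_k)^q .$$
Thus $S_s$ changes the signs of the components along the $u_k$. The map $L$ shrinks these components and turns them toward the directions that the KOO method inspects.

At $N$ we propose at most one move, as follows.

* **Upward, with probability $1-\varepsilon$.** Start from $C=A=\hat j(N)$. While $\max_{k\notin C}\|u_{k|C}'N\|_N>1$, add the maximizing $k$ to $C$, breaking ties by index and making at most $d$ additions. If $K=C\setminus A$ is nonempty, propose $(A,K,l)$. Here $l_k$ is the largest integer $l\ge0$ with $\|u_k'N\|_N\ge(1+\eta)^{l+1}$, or $0$ if there is none.
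* **Downward, with probability $\varepsilon$.** If $D=\hat j(N)$ is nonempty, draw $K$ uniformly from its nonempty subsets of size at most $d$. Draw the $l_k$ independently with $P(l_k=l)=2^{-l-1}$, and propose $(D\setminus K,K,l)$.

Let $\pi_+(m|N)$ and $\pi_-(m|N)$ be the probabilities of proposing $m$ upward and downward. Both are set to zero where $f(N)=0$. Put
$$Q_m(N)=\min_{s}\ \min\bigl\{f(S_sN)\,\pi_+(m|S_sN),\ \ Jf(LS_sN)\,\pi_-(m|LS_sN)\bigr\}. \tag{6}$$

The **exchange KOO method** $\hat j^+$ is now defined by three cases.

* After an upward proposal, return $A\cup K$ with probability $Q_m(N)/\{f(N)\pi_+(m|N)\}$.
* After a downward proposal, return $A$ with probability $Q_m(L^{-1}N)/\{Jf(N)\pi_-(m|N)\}$.
* Otherwise, return $\hat j(N)$.

The method evaluates the KOO rule at no more than $2^{d+1}$ matrices, all with the same $T$. For fixed $d$ and $q$ it costs $O(np^2)$ operations, as $\hat j$ does. Our first result is exact (the proof is in Appendix A).

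**Theorem 3.1.** *Let $p\ge2$ and $n-p-q-2>0$. For every $\alpha$, $d$, $\eta$ and $\vartheta$,*
$$P_\vartheta(\hat j^+=j_*)\ge P_\vartheta(\hat j=j_*),$$
*with strict inequality whenever $\emptyset\ne j_*\ne\omega$. In particular, the KOO method is inadmissible for every penalty.*

The theorem needs no sparsity, signal strength or eigenvalue condition. The next lemma limits what any such improvement can do.

**Lemma 3.1.** *If $\tilde j$ is never worse than $\hat j$, then for every $\vartheta$ and every $C\supseteq j_*$,*
$$P_\vartheta(\hat j=C)\le P_\vartheta(\tilde j=C)\le P_\vartheta(\hat j=C)+P_\vartheta(\hat j\not\supseteq j_*).$$

Thus overfitting cannot be reduced for free, and the possible gain is at most the probability that $\hat j$ misses a true variable. That probability can tend to one, and $\hat j^+$ can then recover all of it (the proofs of the lemma and of the next theorem are in Appendix B).

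**Theorem 3.2.** *Suppose that A1 and A2 hold in the framework (4).*

(i) *If $a_k<1$ for some $k\in j_2$, then $P(\hat j=j_*)\to0$.*

(ii) *Suppose also that A3 and A4 hold, that $\#j_2\le d$, and that $a_k\ne1$ and $b_k>1$ for all $k\in j_2$. Fix $\eta$ so small that $\kappa+r(1+\eta)^2<1$ and $(1+\eta)^2<b_k$ for all $k\in j_2$. Then $P(\hat j^+=j_*)\to1$.*

(iii) *If $j_2=\{k\}$ and $b_k<1$, then $P(\tilde j=j_*)\to0$ for every sequence of methods $\tilde j$ that are never worse than $\hat j$.*

The boundary therefore moves from $a_k=1$ to $b_k=1$. By (5), this removes both the loss of degrees of freedom and the variance inflation due to the redundant variables. With one weak variable, (iii) shows that it cannot be moved further.

Finally, the inadmissibility is caused neither by the criterion nor by the individual tests (the proof is in Appendix C).

**Theorem 3.3.** *Suppose that $n>2p$ and $n-p-q-2>0$. For every $\alpha>0$, the method $\hat j_{\rm all}$ is proper Bayes and admissible for the probability of selecting $j_*$. For each $k$, the test that rejects "$x_k$ is redundant" when $k\in\hat j$ is also proper Bayes and admissible.*

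Theorem 3.3 is an application of the technique of Kiefer and Schwartz (1965). Together with Theorem 3.1, it exhibits an analogue of Stein's phenomenon: for $p\ge2$ and $n$ as above, $p$ admissible tests combine into an inadmissible selection method.

## 4 Numerical examples

The figures in this section are evaluated from Theorem 3.2. They are not simulation results.

Take $\beta=n^{-1/2}\log n$, which is the HCIC of Oda *et al.* (2019), so that $\kappa=0$. Let $x_1$ be the only weak variable. Let $\Sigma$ be the identity matrix except for a correlation $r\in[0,1)$ between $x_1$ and one redundant variable. Then A3 and A4 hold, and $\mathrm{VIF}_1=1/(1-r^2)$.

The KOO boundary is $\phi_1(j_*)=\beta/(1-r^2)$. The boundary approached by $\hat j^+$ with small $\eta$ is $\phi_1(j_*)=(1-c)\beta$. For a signal strictly between them on this scale, the selection probability tends to $0$ for $\hat j$ and, with $\eta$ small enough, to $1$ for $\hat j^+$.

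Table 1: Ratio of the two boundaries

| | $c=0$ | $c=0.1$ | $c=0.3$ | $c=0.5$ | $c=0.8$ |
|---|---|---|---|---|---|
| $r=0$ | 1.00 | 1.11 | 1.43 | 2.00 | 5.00 |
| $r=0.5$ | 1.33 | 1.48 | 1.90 | 2.67 | 6.67 |
| $r=0.8$ | 2.78 | 3.09 | 3.97 | 5.56 | 13.89 |

The theorem also covers logarithmic penalties. Let $\Sigma=I_p$, $p\to\infty$ and $\beta=2(1+t)\log p/(n-p)$ with $t>0$. Then A3 holds, and A4 holds with $r=0$. For up to $d$ weak variables, the condition $b_k>1$ reads $\lim n\phi_k(j_*)/\log p>2(1+t)$, whatever the value of $c$. The KOO method with the same penalty needs a signal $1/(1-c)$ times as large.

## 5 Conclusions

For $p\ge2$ and $n>p+q+2$, one randomized exchange step improves the KOO method in normal CDA without loss at any parameter value. Under the conditions of Theorem 3.2, the step can turn a limiting selection probability of zero into one. For a single weak variable, it approaches the best boundary compatible with being never worse.

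Several questions remain. We have not quantified the gain in small samples, and we do not claim that $\hat j^+$ is itself admissible. The best boundary for several weak variables is unknown, as is whether Theorem 3.3 holds for $n\le2p$. It is also open whether the KOO method is admissible when the loss is the number of wrongly classified variables.

# Appendix

## A Proofs of Lemma 2.1 and Theorem 3.1

**Proof of Lemma 2.1.** The matrices $W\sim W_p(n-q-1,\Sigma)$ and $Z$ are independent. Their joint density is proportional to
$$|W|^{(n-p-q-2)/2}\exp\{-\mathrm{tr}(\Sigma^{-1}T)/2+\langle\Theta,Z\rangle\}.$$
We have $|W|=|T||I_q-N'N|$, and the Jacobian of $(W,Z)\mapsto(T,N)$ depends only on $T$. This gives the conditional density. Next, $N'P_AN=Z_A'T_A^{-1}Z_A$ gives $\Lambda(A)=|R_A|$. For $k\in C$ and $y=u_{k|C\setminus k}'N$, we have $R_{C\setminus k}=R_C+y'y$. Therefore
$$F_k(C):=\Lambda(C\setminus k)/\Lambda(C)-1=yR_C^{-1}y'. \tag{A.1}$$
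Finally, $k\in\hat j$ if and only if $F_k(\omega)>\beta$. □

**Proof of Theorem 3.1.** Condition on $T$, and let $\mathcal N$ be the normalizing constant in Lemma 2.1. For any move,
$$P_AL=P_A,\qquad u_k'L=\lambda_k\rho_ku_k'\quad(k\in K). \tag{A.2}$$
The map $L$ is the identity on the orthogonal complement of the $u_k$, so $N\mapsto LN$ has Jacobian $J$. By (6), both acceptance probabilities are at most one.

The probabilities of an accepted upward move $m$ and of an accepted downward move $m$ are, respectively,
$$\frac1{\mathcal N}\int Q_m(N)e^{\langle\Xi,N\rangle}dN,\qquad \frac1{\mathcal NJ}\int Q_m(L^{-1}N)e^{\langle\Xi,N\rangle}dN=\frac1{\mathcal N}\int Q_m(N)e^{\langle\Xi,LN\rangle}dN .$$
Let $I_m$ be the first probability minus the second. An upward move replaces the decision $A$ by $A\cup K$, and a downward move does the reverse. Hence
$$P(\hat j^+=j_*|T)-P(\hat j=j_*|T)=\sum_{m:\,A\cup K=j_*}I_m-\sum_{m:\,A=j_*}I_m. \tag{A.3}$$

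If $A=j_*$, then $\Xi=P_A\Xi$, and (A.2) gives $I_m=0$.

If $A\cup K=j_*$, put $z_k=(u_k'\Xi)(u_k'N)'$. By (A.2),
$$\langle\Xi,N\rangle=\langle\Xi,P_AN\rangle+\sum_kz_k,\qquad \langle\Xi,LN\rangle=\langle\Xi,P_AN\rangle+\sum_k\lambda_k\rho_kz_k .$$
The $S_s$ form a group of orthogonal maps, so $Q_m(S_sN)=Q_m(N)$. Averaging over $s$ gives
$$I_m=\frac1{\mathcal N}\int Q_m(N)e^{\langle\Xi,P_AN\rangle}\Bigl\{\prod_k\cosh z_k-\prod_k\cosh(\lambda_k\rho_kz_k)\Bigr\}dN\ge0. \tag{A.4}$$
This proves the weak inequality.

For strictness, take $k\in j_*$ and $i\notin j_*$, and let $A=j_*\setminus k$ and $m=(A,\{k\},0)$. Let $T_0$ be the identity matrix except that its $(i,k)$ and $(k,i)$ entries are $2^{-1/2}$. At $T_0$,
$$u_k=g_k,\qquad w_k=v_k,\qquad \rho_k=|v_i'v_k|=2^{-1/2}.$$
Choose $1<\sigma<\min(1+\eta,\sqrt2)$, and put $e=\{1+\beta(4\#A+\sigma^2)\}^{-1}$. Let $N_0$ have first column $\sqrt{\beta e}\,(2\sum_{j\in A}g_j+\sigma u_k)$ and all other columns zero.

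The four matrices in (6) are obtained from $N_0$ by replacing $u_k$ with $\pm u_k$ or $\pm v_k$. All four have $R=\mathrm{diag}(e,1,\dots,1)$. At all four, the KOO scores $\|v_j'\,\cdot\,\|_N$ equal $2$ for $j\in A$ and $0$ for $j\notin A\cup\{i,k\}$.

* At the first two, the scores of $k$ and $i$ are $\sigma/\sqrt2$ and $0$, so the KOO model is $A$. The forward scores of $k$ and $i$ are $\sigma$ and $\sigma/\sqrt2$, and all forward scores vanish once $k$ is added. Hence the upward proposal is $m$.
* At the last two, the scores of $k$ and $i$ are $\sigma$ and $\sigma/\sqrt2$, so the KOO model is $j_*$.

All the comparisons involved are strict. Thus $Q_m>0$ and $\rho_k<1$ on a neighborhood of $(T_0,N_0)$. Also $u_k'\Xi$ is a positive multiple of row $k$ of $\Theta$, so $z_k\ne0$ for almost every $N$. Therefore (A.4) is positive on an open set of matrices $T$, and this set has positive probability. □

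## B Proofs of Lemma 3.1 and Theorem 3.2

**Proof of Lemma 3.1.** Add $t\ne0$ to every entry of the rows of $\Theta$ indexed by $C\setminus j_*$. The true model becomes $C$. Apply (2) and let $t\to0$. The laws converge in total variation, which gives the lower bound. The upper bound follows by summing the lower bounds over the other supersets of $j_*$. □

### B.1 Distributional facts and proof of (i)

We have $R_C^{-1}=I+Z_C'W_C^{-1}Z_C$. For a fixed unit vector $h$, the variable $h'Z_C'W_C^{-1}Z_Ch$ is a ratio of independent $\chi^2(\#C;nh'\Delta_Ch)$ and $\chi^2(n-\#C-q)$ variables. Polarization and chi-squared tail bounds give, when $\#C/n\to c'$,
$$R_C=(1-c')(I+\Delta_C)^{-1}+o_p(1),\qquad P(\lambda_{\min}(R)<c_1)\le e^{-c_2n}, \tag{B.1}$$
for some $c_1,c_2>0$ and large $n$. In particular, $\|\cdot\|_N$ is equivalent to $\beta^{-1/2}\|\cdot\|$ with probability tending to one.

We also use the analysis of covariance representation (Oda *et al.*, 2019, Lemmas C.1 and C.2). Conditionally on the variables in $C\setminus k$, we have $F_k(C)=s_h/s_e$, where $s_h$ and $s_e$ are independent and
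$$s_e\sim\chi^2(n-\#C-q),\qquad s_h\sim\chi^2(q;\,n\zeta'R_{C\setminus k}\zeta),\qquad \zeta=\zeta_k(C). \tag{B.2}$$
By (B.1), the noncentrality is $(n-\#C)\phi_k(C)\{1+o_p(1)\}$. Hence
$$\sqrt{F_k(C)}=\sqrt{\phi_k(C)}\,\{1+o_p(1)\}+O_p(n^{-1/2}).$$
Put $v_k^*=u_{k|j_*\setminus k}$. From (A.1) and $R=(1-c)R_{j_*}+o_p(1)$, we obtain, in probability,
$$\|v_k'N\|_N\to\infty\ \ (k\in j_1),\qquad \|v_k'N\|_N\to a_k,\quad \|v_k^{*\prime}N\|_N\to b_k\ \ (k\in j_2). \tag{B.3}$$
This proves (i).

If $\zeta=0$, Markov's inequality gives $P(F_k(C)>x)\le(1-2t)^{-q/2}(1+2tx)^{-(n-\#C-q)/2}$ for $0<t<1/2$. So, for $x\to0$ with $nx\to\infty$,
$$P(F_k(C)>x)\le\exp\{-(1-o(1))(n-\#C)x/2\}. \tag{B.4}$$

### B.2 Proof of (ii)

Below, $i$ denotes a redundant variable, and all error terms are uniform in $i$. Write $P_*=P_{j_*}$. For rows, $y\approx\tilde y$ means $y-\tilde y=o_p(\sqrt\beta)$.

*Step 1: the noise.* Apply (B.4) with $C=\omega$ and with $C=j_*\cup i$, and take a union bound. Using $R_{j_*\cup i}\preceq R_{j_*}$ and (B.1), we get
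$$\max_i\|v_i'N\|_N\le\kappa+o_p(1),\qquad \max_i\|u_{i|j_*}'N\|_N\le\kappa+o_p(1). \tag{B.5}$$
By Lemma 2.1, the conditional law of $N$ is invariant under orthogonal maps that fix $V_{j_*}$ pointwise. Hence, for any unit vector $u\perp V_{j_*}$ depending only on $T$, the row $u'N$ has the law of $v_i'N$, which is $O_p(n^{-1/2})$. Thus
$$v_k'(I-P_*)N\approx0\qquad(k\in j_2). \tag{B.6}$$
Since $P_*v_k=\rho_k^*v_k^*$ with $\rho_k^*=v_k'v_k^*>0$, (B.3) and (B.6) give $\rho_k^*\to a_k/b_k$.

*Step 2: the angles.* The Woodbury and Schur complement formulas give
$$\frac{(W_C^{-1})_{hk}}{\sqrt{(T_C^{-1})_{hh}(T_C^{-1})_{kk}}}=u_{h|C\setminus h}'(I+NR_C^{-1}N')u_{k|C\setminus k}\qquad(h,k\in C),$$
$$\frac{W_{hk\cdot C}}{\sqrt{T_{hh\cdot C}T_{kk\cdot C}}}=u_{h|C}'(I-NR_C^{-1}N')u_{k|C}\qquad(h,k\notin C).$$
Consequently, whenever the two rows $u'N$ involved are $o_p(1)$, the inner product of the two unit vectors equals a partial correlation computed from $W$, up to sign and $o_p(1)$. Each such correlation comes from a $2\times2$ Wishart matrix with at least $n-p-q$ degrees of freedom. It is within any fixed distance of its population value except with exponentially small probability. So $O(p)$ of them converge uniformly.

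Apply the first identity with $C=\omega$ and with $C=j_*$. By (B.3), (B.5), A3 and A4, both $\{v_k\}_{k\in j_2}$ and $\{v_k^*\}_{k\in j_2}$ are asymptotically orthonormal, and
$$\sum_{k\in j_2}|v_i'v_k|\le r+o_p(1). \tag{B.7}$$

The vectors $v_k^*$, $k\in j_2$, span $V_{j_*}\ominus V_{j_1}$. Hence $(P_*-P_{j_1})N=O_p(\sqrt\beta)$. Let $j_1\subseteq C\subset j_*$ and $k\in j_*\setminus C$. The vector $u_{k|C}$ lies in the span of $\{v_h^*:h\in j_*\setminus C\}$. It is orthogonal to those with $h\ne k$ and has a positive inner product with $v_k^*$. Therefore
$$u_{k|C}=v_k^*+o_p(1),\qquad u_{k|C}'N\approx v_k^{*\prime}N. \tag{B.8}$$
Also $u_{i|C}\in V_{j_*\cup i}\ominus V_{j_1}$, so $u_{i|C}'N=O_p(\sqrt\beta)$ by (B.5). The second identity and A4 now give
$$\sum_{k\in j_*\setminus C}|u_{i|C}'u_{k|C}|\le r+o_p(1). \tag{B.9}$$

*Step 3: the matrices $S_sN$.* From here on, assertions hold with probability tending to one. Let $K=\{k\in j_2:a_k<1\}$ and $A=j_*\setminus K$. By (B.3) and (B.5), $\hat j=A$. If $K$ is empty, the conclusion follows from Theorem 3.1, so assume it is not.

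Let $m=(A,K,l)$, with $l$ given by the upward rule, and put $y_k=u_k'N$. By (B.8),
$$\|y_k\|_N\to b_k,\qquad \rho_k\to a_k/b_k,\qquad w_k=v_k+o_p(1).$$
Since $b_k>(1+\eta)^2$, the $l_k$ are bounded and at least $1$, and
$$1+\eta\le\lambda_k\|y_k\|_N<(1+\eta)^2. \tag{B.10}$$

Passing from $N$ to $S_sN$ leaves $R$, the values $\|y_k\|_N$ and the rows in (B.5) and (B.6) unchanged. For weak $k$, it changes $v_k^{*\prime}N$ only by a sign, up to $o_p(\sqrt\beta)$. It changes the scores of the strong variables by $O_p(1)$. Hence $\hat j(S_sN)=A$.

Consider the forward search at $S_sN$, at a stage $A\subseteq C\subsetneq j_*$. Each $k\in j_*\setminus C$ has score $b_k+o_p(1)$. Let $b>1$ be the largest of these $b_k$. By (B.8),
$$u_{i|C}=\sum_{k\in j_*\setminus C}\{u_{i|C}'u_{k|C}+o_p(1)\}u_{k|C}+\sigma_iu_{i|j_*},\qquad|\sigma_i|\le1 .$$
By (B.5) and (B.9), every redundant score is at most $rb+\kappa+o_p(1)$, and $rb+\kappa<b$. So a true variable is added. At $C=j_*$ the search stops, by (B.5). Thus $\pi_+(m|S_sN)=1-\varepsilon$ for all $s$.

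*Step 4: the matrices $LS_sN$.* Put $N^\circ=(I-P_*+P_A)N$. Then
$$N=N^\circ+\sum_{k\in K}u_ky_k,\qquad LS_sN=N^\circ+\sum_{k\in K}s_k\lambda_kw_ky_k .$$
For $k\in K$, (B.6) gives $w_k'N^\circ=v_k'N^\circ=v_k'(I-P_*)N\approx0$. The $w_k$ are asymptotically orthonormal, so
$$I-(LS_sN)'(LS_sN)=R+\sum_{k\in K}(1-\lambda_k^2)y_k'y_k+o_p(\beta). \tag{B.11}$$
In particular, the norms defining the scores at $N$ and at $LS_sN$ agree up to a factor $1+o_p(1)$. The KOO scores at $LS_sN$ are as follows.

* For $k\in K$, the score is $\lambda_k\|y_k\|_N+o_p(1)>1$, by (B.10).
* For weak $k\in A$, it is $a_k+o_p(1)>1$, because $v_k$ is asymptotically orthogonal to $u_h$ and $w_h$ for $h\in K$.
* For strong $k$, it diverges.
* For redundant $i$, it is at most $\kappa+r(1+\eta)^2+o_p(1)<1$, by (B.5), (B.7) and (B.10).

Hence $\hat j(LS_sN)=j_*$. It follows that $J\pi_-(m|LS_sN)\ge c_3\varepsilon$ for a constant $c_3>0$. By (B.11),
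$$\log\frac{f(LS_sN)}{f(N)}=\frac{(n-p-q-2)\beta}{2}\Bigl\{\sum_{k\in K}(1-\lambda_k^2)b_k^2+o_p(1)\Bigr\}\ge c_4n\beta$$
for a constant $c_4>0$. Since $1/\varepsilon\le2+n\beta$, the minimum in (6) equals $(1-\varepsilon)f(N)$. The upward proposal is therefore accepted. As $\varepsilon\to0$, this proves (ii). □

### B.3 Proof of (iii)

Put $A=j_*\setminus k$, $\phi=\phi_k(j_*)$ and $\zeta=\zeta_k(j_*)$. Let $\bar\mu$ be the overall mean, and put $\mathring X_A=X_A-1_n\bar\mu_A'$. Given $X_A$, column $k$ of $X$ is normal with covariance $\sigma^2I_n$ and mean
$$\bar\mu_k1_n+\mathring X_A\gamma+\sigma\sqrt n\,H\zeta,$$
where $\gamma$ and $\sigma^2$ are the within-group regression coefficient and residual variance.

Let $\xi$ minimize $\|\zeta-M_A'\xi\|^2+\xi'\Sigma_A\xi$. The minimum equals $\phi$. Define $\vartheta_0$ by replacing $\sqrt nH\zeta$ with $\mathring X_A\xi$ in the mean above. The law of $X_A$, and the conditional law of the redundant variables given $X_{j_*}$, are kept. Under $\vartheta_0$, every variable outside $A$ is redundant, and $\mathrm{tr}\,\Delta$ is no larger than before.

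*The likelihood ratio.* Under $\vartheta$ and given $X_A$, the log-likelihood ratio of $\vartheta$ to $\vartheta_0$ is $N(\|\psi\|^2/2,\|\psi\|^2)$, where
$$\psi=\sqrt nH\zeta-\mathring X_A\xi\sim N_n\bigl(\sqrt nH(\zeta-M_A'\xi),\ \xi'\Sigma_A\xi\,I_n\bigr).$$
Here $\|\psi\|^2$ has mean $n\phi$ and variance $O(n\phi^2)$. Therefore
$$\log\frac{dP_\vartheta}{dP_{\vartheta_0}}=\frac{(n-p)\beta}{2}\{b_k^2+o_p(1)\}. \tag{B.12}$$

*The variables in $A$ remain strong under $\vartheta_0$.* Let $j\in A$. The triangular factorization of $\Sigma^{-1}$ gives
$$(\Sigma^{-1})_{jj}=(\Sigma_A^{-1})_{jj}+\gamma_j^2/\sigma^2+e_j,$$
where $e_j\ge0$ comes from the regression of the redundant variables on $x_{j_*}$. Under $\vartheta_0$, only the middle term changes, becoming $(\gamma_j/\sigma+\xi_j)^2$. Since $\xi_j^2\le(\Sigma_A^{-1})_{jj}\phi$, the diagonal entry at most doubles for large $n$. Row $j$ of $\Sigma^{-1}M$ changes by $\gamma_j\zeta'/\sigma$. By (3), the vector $\zeta_j^0(\omega)$ belonging to $\vartheta_0$ satisfies
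$$\|\zeta_j^0(\omega)\|\ge(\|\zeta_j(\omega)\|-\|\zeta\|)/\sqrt2 .$$
We have $\|\zeta_j(\omega)\|^2\ge\phi_j(\omega)$ and $\|\zeta\|^2=O(\beta)$. Hence $\|\zeta_j^0(\omega)\|^2/\beta\to\infty$, and the true model of $\vartheta_0$ is $A$.

By (B.1), outside an event of probability $O(e^{-c_5n})$ with $c_5>0$, we have $s_e\le2n$ and the noncentrality in (B.2) for $F_j(\omega)$ exceeds any fixed multiple of $n\beta$. A normal tail bound gives $P_{\vartheta_0}(\hat j\not\supseteq A)=o(e^{-n\beta})$.

*Conclusion.* Apply Lemma 3.1 at $\vartheta_0$ with $C=j_*$, and then (B.4):
$$P_{\vartheta_0}(\tilde j=j_*)\le P_{\vartheta_0}(F_k(\omega)>\beta)+o(e^{-n\beta})\le\exp\{-(1-o(1))(n-p)\beta/2\}.$$
Choose $t$ with $b_k^2<t<1$. By (B.12),
$$P_\vartheta(\tilde j=j_*)\le o(1)+e^{t(n-p)\beta/2}P_{\vartheta_0}(\tilde j=j_*)\to0 .\qquad□$$

## C Proof of Theorem 3.3

Let $P_0$ be the law with zero means and $\Sigma=I_p$. Consider parameters with $\Sigma^{-1}=I_p+\Psi$, where $\Psi$ is positive semidefinite. Give $\sqrt n\bar\mu$ the prior $N_p(0,I_p-\Sigma)$. The overall sample mean then has the same marginal law as under $P_0$, and the density relative to $P_0$ is
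$$\exp\{-\mathrm{tr}(\Psi T)/2+\langle\Theta,Z\rangle\}/\mathcal N(\Psi,\Theta),$$
with a normalizing constant $\mathcal N(\Psi,\Theta)$. Suppose that $\mathcal L(T,Z)$ is the integral of this exponential against a measure $\nu$ on $(\Psi,\Theta)$. Then the prior $\mathcal N\,d\nu$ has marginal density $\mathcal L$ and total mass $E_0[\mathcal L]$. Products of such integrals are again of this form.

We show that $\mathcal L_A=|T|^{-p/2}\Lambda(A)^{-1/2}$ has this form, with $\nu$ concentrated on parameters whose true model is $A$. For $A=\emptyset$, use $|T|^{-1/2}\propto\int e^{-y'Ty/2}dy$. Otherwise put $a=\#A$ and $b=p-a$, and write
$$\mathcal L_A=|W_A|^{-1/2}\cdot|T_A|^{-(a-1)/2}\cdot\bigl\{|T_A|^{-b/2}|T_{\bar A\cdot A}|^{-p/2}\bigr\},$$
where $T_{\bar A\cdot A}$ is the Schur complement of $T_A$.

The first factor is proportional to
$$\iint\exp(-y'T_Ay/2+y'Z_Ah-h'h/2)\,dh\,dy .$$
It contributes $\Theta_A=yh'$, all of whose rows are nonzero almost everywhere. The second factor is an integer power of a Gaussian integral. The third is $1$ if $b=0$. Otherwise, with the variables in $A$ listed first, it is proportional to
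$$\iint\exp\bigl[-\tfrac12\mathrm{tr}\{\Phi(-Y',I_b)T(-Y',I_b)'\}\bigr]\,|\Phi|^{(p+a-b-1)/2}\,dY\,d\Phi,$$
over $a\times b$ matrices $Y$ and positive definite $b\times b$ matrices $\Phi$. Indeed, the integral over $Y$ yields $|T_A|^{-b/2}|\Phi|^{-a/2}\exp\{-\mathrm{tr}(\Phi T_{\bar A\cdot A})/2\}$ up to a constant, and what remains is a Wishart integral. The last two factors contribute nothing to $\Theta$.

Under $P_0$, the matrices $T\sim W_p(n-1,I_p)$ and $N$ are independent, and $\Lambda(A)\ge|I_q-N'N|$. We have $E_0[|T|^{-p/2}]<\infty$ because $n-p>p$. We also have $E_0[|I_q-N'N|^{-1/2}]<\infty$, because the exponent in $f$ is at least $1/2$. So all these priors are finite.

Mix them with weights $\exp\{-q\alpha\#A/(2n)\}$ and normalize. The posterior probability of $\{j_*=A\}$ is then proportional to $\exp\{-\mathrm{GIC}(A)/(2n)\}$. Ties have probability zero, so $\hat j_{\rm all}$ is the almost surely unique Bayes rule. All the laws $P_\vartheta$ are mutually absolutely continuous, and hence $\hat j_{\rm all}$ is admissible.

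If only the priors for $\omega$ and $\omega\setminus k$ are mixed, the almost surely unique Bayes test rejects when $\mathrm{GIC}(\omega\setminus k)>\mathrm{GIC}(\omega)$. This proves the second assertion. □
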